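# ON THE ACCELERATION OF THE SAKAWA–SHINDO ALGORITHM BY A TOTAL DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ**

Une dérivée totale permet de réécrire un critère sans changer sa valeur, mais elle modifie l'algorithme de Sakawa et Shindo. Pour un système affine en un contrôle à valeurs dans un convexe compact, nous en déduisons une erreur en $O(k^{-2})$ sans inertie, et en $O(k^{-4})$ avec extrapolation. Ces bornes sont globales pour un système linéaire à critère convexe, sous une condition de croissance compatible avec les arcs singuliers. Elles sont locales, sous une condition du second ordre, pour un système non linéaire dont les champs contrôlés commutent.

**ABSTRACT**

Rewriting a criterion by means of a total derivative does not change its value, but it changes the algorithm of Sakawa and Shindo. For control-affine systems with a compact convex control set, we use this freedom to obtain an error $O(k^{-2})$ on the criterion after $k$ iterations without momentum, and $O(k^{-4})$ with extrapolation. These bounds are global for linear systems with a smooth convex criterion that grows quadratically in the primitive of the control. They are local, under a second-order sufficient condition, for nonlinear systems with commuting control fields. Singular arcs are allowed. In the local setting, for a scalar control with an interior singular arc, no choice of steps improves the worst-case exponent 2 of the algorithm without momentum.

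## I - INTRODUCTION

We consider optimal control problems in which the state equation is affine in the control, and the only constraint confines the control to a compact convex set. One iteration of the algorithm of Sakawa and Shindo [11], which we call a *sweep*, has two parts. The costate of the old control is integrated backward. The system is then integrated forward in closed loop, the new control minimizing the Hamiltonian plus a proximal term with step $\varepsilon$. Bonnans [3] proved that the algorithm is well defined and decreases the criterion for small steps. He also showed that it is equivalent to gradient projection as $\varepsilon\to0$.

This limit hides a difference between the two methods. Gradient projection sees only the function $u\mapsto J(u)$. The sweep also sees how $J$ is written: it changes if a total derivative is added to the integrand and compensated in the final cost. *Can such a rewriting change the order of convergence?*

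The rewriting that we use is known. It amounts to the quadratic term with which Konnov and Krotov [6] secure monotonicity, and Reich, Ndong and Koch [10] observed numerically that this term can speed up convergence. The rates known to us for algorithms of this family on convex problems are $O(1/k)$, unless the problem is coercive in the control [5], [13]. Accelerated gradient projection gives $O(k^{-2})$ [8], [2]. Improved rates for gradient projection are known under growth in a norm of the control, as for bang-bang solutions [9]. Such growth fails on an interior singular arc.

Our results are the following.

- For every step, and without convexity, the rewritten sweep achieves the decrease promised by gradient projection in a multiple of the nonlocal metric $\varepsilon^{-1}\|e\|^2+\varepsilon\|\int_0^\cdot e\|^2$.

- With a simple doubling rule for the step, the error is $O(k^{-2})$. This holds globally for linear systems with a convex criterion that grows quadratically in the primitive of the control. It holds locally for nonlinear systems with commuting control fields, under a second-order sufficient condition.

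- In the second setting, for a scalar control with an interior singular arc, the worst-case error is at least $ck^{-2}$, whatever the steps and the weights (2.4) used. With bounded steps it is at least $c/k$.

- In both settings an extrapolated algorithm has error $O(k^{-4})$. It still uses the constraint only through pointwise projections. In the convex setting with a control cost $\frac\nu2\|u\|^2$, it halves the error in $O(\nu^{-1/4})$ sweeps, against the bound $O(\nu^{-1/2})$ for accelerated gradient projection.

For unconstrained linear equations, such gains of a square root and of a fourth root are classical. They are those of over-relaxation and of its accelerated symmetric forms [14], [12], which guided this work.

## II - THE REWRITTEN ALGORITHM AND ITS WELL-POSEDNESS

The state equation and the criterion are

$$\dot y=f(y,u,t):=a(y,t)+B(y,t)u,\qquad y(0)=y_0\in\mathbb R^n, \tag{2.1}$$

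$$J(u)=F(u)+\frac\nu2\|u\|^2,\qquad F(u)=\int_0^T l(y,t)\,dt+g(y(T)), \tag{2.2}$$

with $\nu\ge0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(0,T)$. We minimize $J$ on the set $\mathcal U$ of measurable controls with values in a compact convex set $U\subset\mathbb R^m$. Let $D>0$ be the diameter of $\mathcal U$ in $L^2$. The letters $c,C$ denote positive constants independent of the step and of the iteration.

One of the following hypotheses is always assumed.

**(H1)** The functions $a,B,l,g$ are $C^\infty$. The states of all controls in $\mathcal U$ exist on $[0,T]$ and stay in a fixed ball.

**(H2)** We have $f=A(t)y+B(t)u+a_0(t)$, with $A,a_0$ bounded and measurable and $B$ Lipschitz. The functions $l(\cdot,t)$ and $g$ are convex and $C^2$, with uniformly bounded Hessians. Moreover $l$ is measurable in $t$, and $l(0,\cdot)$, $l_y(0,\cdot)$ are bounded.

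A *starting control* is an element of $\mathcal U$ under (H1), and any element of $L^2$ under (H2). Put $H=l+\frac\nu2|u|^2+p\cdot f$. The costate of a starting control, and the gradient of $F$ at this control, are given by

$$-\dot p=H_y(y,u,p,t),\qquad p(T)=g'(y(T)),\qquad \Phi=B(y,t)^\top p. \tag{2.3}$$

Let $L\ge1$ bound the operator norms of $f_y$, $H_{yy}$ and $g''$. Under (H1) the bound is taken over the ball of states, the set $U$ and the bounded range of the costates. A *weight* is a function $\sigma\in C^1[0,T]$ such that

$$\sigma(T)\ge2L,\qquad \dot\sigma\le-5L\sigma . \tag{2.4}$$

The smallest weight is $\sigma_0(t)=2Le^{5L(T-t)}$.

Add to the integrand the total derivative of $\frac12\sigma|y|^2$, namely $\frac12\dot\sigma|y|^2+\sigma y\cdot f$. Add to $g$ the term $\frac12\sigma(0)|y_0|^2-\frac12\sigma(T)|y|^2$. Then $J$ is unchanged, and differentiation shows that the costate becomes $p-\sigma y$. With $P_U$ the projection on $U$, the sweep of [11], [3] for the rewritten problem is as follows.

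*Algorithm 1.* Given a starting control $u$, its state $y$ and a step $\varepsilon>0$:

1) Compute $p$ by (2.3).

2) Compute together a control $u^+$ and its state $y^+$ such that

$$u^+=P_U\Big(\frac{u-\varepsilon\psi}{1+\varepsilon\nu}\Big),\qquad \psi=B(y^+,t)^\top\big(p+\sigma(y^+-y)\big). \tag{2.5}$$

3) Replace $u$ by $u^+$, choose the next step and return to 1. □

We use throughout the notation

$$\delta=u^+-u,\qquad z=y^+-y,\qquad \xi=\Phi-\psi-\frac\delta\varepsilon,$$

$$\Delta=\frac1\varepsilon\|\delta\|^2+\frac14\int_0^T|\dot\sigma||z|^2dt+\frac14\sigma(T)|z(T)|^2 .$$

*Theorem 2.1.* For every starting control $u$ and every $\varepsilon>0$, the control $u^+\in\mathcal U$ exists and is unique. For all $v\in\mathcal U$,

$$J(u^+)\le F(u)+\langle\Phi-\xi,v-u\rangle+\frac\nu2\|v\|^2-\Delta . \tag{2.6}$$

In particular $J(u^+)\le J(u)-\Delta$ if $u\in\mathcal U$. □

The proof uses the following form of the estimate of Konnov and Krotov [6].

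*Lemma 2.1.* Let $v\in\mathcal U$ have state $y_v$. Put $z_v=y_v-y$ and $\psi_v=B(y_v,t)^\top(p+\sigma z_v)$. Then

$$F(v)-F(u)\le\langle\psi_v,v-u\rangle-\frac14\int_0^T|\dot\sigma||z_v|^2dt-\frac14\sigma(T)|z_v(T)|^2 .\qquad\square$$

*Proof of Lemma 2.1.* Let $\Theta=p\cdot z_v+\frac12\sigma|z_v|^2$, so that $\Theta(0)=0$. Omitting the variable $t$, we get from (2.1) and (2.3)

$$\begin{aligned}l(y_v)-l(y)+\dot\Theta={}&\psi_v\cdot(v-u)+\big[H(y_v,u,p)-H(y,u,p)-H_y(y,u,p)\cdot z_v\big]\\&+\sigma z_v\cdot\big(f(y_v,u)-f(y,u)\big)+\tfrac12\dot\sigma|z_v|^2 .\end{aligned}$$

By (2.4), the sum of the last three terms is at most $\frac12(L+2L\sigma+\dot\sigma)|z_v|^2\le\frac14\dot\sigma|z_v|^2$. At time $T$,

$$g(y_v)-g(y)-\Theta\le\tfrac12(L-\sigma)|z_v|^2\le-\tfrac14\sigma|z_v|^2 .$$

Integrate the first relation and add the second. □

*Proof of Theorem 2.1.* Substituting (2.5) in (2.1) gives a differential equation that is measurable in $t$ and locally Lipschitz in $y^+$. Its local solution is a state driven by a control with values in $U$, so it does not blow up.

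The variational inequality of the projection, and the convexity of $\frac\nu2\|\cdot\|^2$, give

$$\frac\nu2\|u^+\|^2+\langle\psi,\delta\rangle\le\frac\nu2\|v\|^2+\Big\langle\psi+\frac\delta\varepsilon,v-u\Big\rangle-\frac1\varepsilon\|\delta\|^2 .$$

Adding Lemma 2.1, applied to the control $u^+$, yields (2.6). The last assertion is the case $v=u$. □

## III - RELATION WITH GRADIENT PROJECTION AND RATE OF CONVERGENCE

The weight is fixed in this section. Define

$$Ie(t)=\int_0^te(s)\,ds,\qquad \|e\|_\varepsilon^2=\frac1\varepsilon\|e\|^2+\varepsilon\|Ie\|^2 .$$

The next theorem complements, for large steps, the comparison with gradient projection in [3, Section IV].

*Theorem 3.1.* There is $\Lambda>0$, independent of $\varepsilon$ and $\nu$, such that for all $u\in\mathcal U$ and $\varepsilon>0$

$$J(u^+)\le\min_{v\in\mathcal U}\Big\{F(u)+\langle\Phi,v-u\rangle+\frac\nu2\|v\|^2+\frac\Lambda2\|v-u\|_\varepsilon^2\Big\}.\qquad\square \tag{3.1}$$

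The minimization in (3.1) couples all times, whereas the sweep projects only pointwise. The theorem rests on the following lemma.

*Lemma 3.1.* There is $\Lambda>0$ such that, for all starting controls, all $\varepsilon>0$, all $\nu\ge 0$ and all $e\in L^2$,

$$|\langle\xi,e\rangle|\le(2\Lambda\Delta)^{1/2}\|e\|_\varepsilon .$$

Under (H2), $\Lambda$ depends only on $T,A,B,\sigma$. □

*Proof of Lemma 3.1.* We have

$$\psi=\Phi+Kz,\qquad K=K_0+\sigma B(y^+,t)^\top,\qquad K_0=\int_0^1H_{uy}(y+sz,p,t)\,ds, \tag{3.2}$$

where $H_{uy}$ does not depend on the control. The matrices $K_0$ and $B(y^+,t)$ are bounded and Lipschitz in $t$, uniformly in $u,\varepsilon,\nu,\sigma$. Under (H1) this holds because $y,y^+,p$ and their derivatives are uniformly bounded. Under (H2), $K_0=0$ and $B$ depends only on $t$.

The difference of the states satisfies

$$\dot z=f(y^+,u,t)-f(y,u,t)+B(y^+,t)\delta,\qquad z(0)=0. \tag{3.3}$$

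Gronwall's lemma gives $\|z\|+\|\dot z\|\le C\|\delta\|$, hence $\|\frac d{dt}(Kz)\|\le C\|\delta\|$.

Put $w=Ie$. As $\xi=-Kz-\delta/\varepsilon$, an integration by parts gives

$$|\langle\xi,e\rangle|\le C|z(T)||w(T)|+C\|\delta\|\|w\|+\frac1\varepsilon\|\delta\|\|e\| .$$

Now $|z(T)|^2\le2\Delta$, $\|\delta\|^2\le\varepsilon\Delta$, and $|w(T)|^2=2\langle w,e\rangle\le\|e\|_\varepsilon^2$. So each of the three terms is at most $C\Delta^{1/2}\|e\|_\varepsilon$. □

*Proof of Theorem 3.1.* By the lemma, $|\langle\xi,v-u\rangle|\le\Delta+\frac\Lambda2\|v-u\|^2_\varepsilon$. Insert this in (2.6). □

We turn to rates. Let $\bar u\in\mathcal U$, with associated $\bar y,\bar p,\bar\Phi$, and put $E(u)=J(u)-J(\bar u)$. We consider two situations.

**(C$_q$)** Hypothesis (H2) holds, $\bar u$ is a solution, $q\ge1$, and for some $\kappa>0$

$$\|I(u-\bar u)\|^2\le\kappa E(u)^{1/q}\qquad\text{for all }u\in\mathcal U. \tag{3.4}$$

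**(S)** Hypothesis (H1) holds, $\nu=0$, and for each $t$ the columns of $B(\cdot,t)$ are commuting vector fields. Put

$$\ell(e)=\langle\bar\Phi,e\rangle,\qquad Q(e)=J''(\bar u)(e,e),\qquad\gamma(e)=\|Ie\|^2+|Ie(T)|^2 .$$

There are $\beta,\rho>0$ such that

$$\ell(e)\ge0,\qquad Q(e)+\beta\ell(e)^2\ge\rho\gamma(e)\qquad\text{for all }e\in\mathcal U-\bar u. \tag{3.5}$$

Under (S) we set $q=1$.

*Remark 3.1.* The fields commute if $m=1$ or if $B$ does not depend on $y$. The quantity $\gamma$ is the usual order for sufficient conditions on singular arcs [4], [1]. For a scalar bang-singular extremal, Lemma 2 of the annex derives (3.5) from the coercivity of $Q$ on variations supported in the singular arcs, a condition of the type used in [1]. □

*Remark 3.2.* Assume (H2) with $A,B$ constant. Suppose that $l(y,t)-|\Gamma y|^2$ is convex in $y$ for some matrix $\Gamma$, that $\Gamma A^iB=0$ for $0\le i<q-1$, and that $\Gamma A^{q-1}B$ is injective. Then (C$_q$) holds, with $\kappa$ independent of $\nu$ and with no assumption on the arcs of $\bar u$.

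Indeed, let $e=u-\bar u$ and $x=\Gamma(y-\bar y)$. Optimality gives $\|x\|^2\le E(u)$. The function $x$ is bounded in $H^q$, so interpolation gives $\|x^{(q-1)}\|\le C\|x\|^{1/q}$. Finally

$$x^{(q-1)}(t)=\Gamma A^{q-1}B\,Ie(t)+\int_0^t\Gamma A^{q}\exp\big((t-s)A\big)B\,Ie(s)\,ds,$$

and Gronwall's lemma gives $\|Ie\|\le C\|x^{(q-1)}\|$.

Thus $q=1$ if $l$ is uniformly strongly convex in $y$ and $B$ is injective. For Fuller's problem with free final state, $q=2$. □

*Theorem 3.2.* Let $u^k$ be obtained from $u^{k-1}$ by a sweep with step $\varepsilon_k$, where $\varepsilon_1=1$ and

$$\varepsilon_{k+1}=\begin{cases}2\varepsilon_k&\text{if }J(u^{k-1})-J(u^k)\le\varepsilon_k^{1-4q},\\ \varepsilon_k&\text{otherwise.}\end{cases}$$

(i) Under (C$_q$), $E(u^k)\le Ck^{-2q/(2q-1)}$ for all $u^0\in\mathcal U$.

(ii) Under (S), there is a neighbourhood $\mathcal V$ of $\bar u$ in $\mathcal U$, for the weak topology of $L^2$, such that $0\le E(u^k)\le Ck^{-2}$ for all $u^0\in\mathcal V$. □

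We first construct $\mathcal V$. For $\eta>0$ put

$$\mathcal W=\{u\in\mathcal U:\|I(u-\bar u)\|_\infty\le\eta\},\qquad \mathcal V=\Big\{u\in\mathcal W:E(u)<\frac{\rho\eta^4}{16D^2}\Big\}.$$

*Lemma 3.2.* Assume (S) and let $\eta$ be small enough. For $u=\bar u+e\in\mathcal W$,

$$\frac\rho4\gamma(e)\le E(u)\le C\big(\ell(e)+\gamma(e)\big),\qquad E(u)\le2\langle\Phi,e\rangle . \tag{3.6}$$

The set $\mathcal V$ is a weak neighbourhood of $\bar u$ in $\mathcal U$. Every sweep maps it into itself, whatever the step and the weight. □

*Proof of Lemma 3.2.* Lemma 1 of the annex and Taylor's formula give

$$E(u)=\ell+\tfrac12Q+O(\eta\gamma),\qquad\langle\Phi,e\rangle=\ell+Q+O(\eta\gamma),\qquad|Q|\le C\gamma .$$

Since $\bar\Phi$ is Lipschitz, an integration by parts gives $0\le\ell\le C\eta$. Let $X=\ell+Q+\beta\ell^2$, so that $X\ge\ell+\rho\gamma$. The remainders above and $\beta\ell^2$ are all $O(\eta X)$. For small $\eta$ we obtain

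$$\tfrac14X\le E(u)\le\tfrac54X,\qquad\langle\Phi,e\rangle\ge\tfrac34X,$$

which proves (3.6). As $I$ is compact from $L^2$ to $C[0,T]$, the set $\mathcal V$ is a weak neighbourhood of $\bar u$ in $\mathcal U$.

We have $\|Ie\|_\infty^2\le2D\|Ie\|$. With (3.6) this shows that

$$\|I(u-\bar u)\|_\infty=\eta\quad\Longrightarrow\quad E(u)\ge\frac{\rho\eta^4}{16D^2}. \tag{3.7}$$

Let $u\in\mathcal V$. As $\nu=0$, relation (2.5) gives

$$\psi\cdot\delta\le-|\delta|^2/\varepsilon\qquad\text{a.e.} \tag{3.8}$$

Let $u_\tau$ be equal to $u^+$ before time $\tau$ and to $u$ afterwards. Lemma 2.1 gives $J(u_\tau)-J(u)\le\int_0^\tau\psi\cdot\delta\,dt\le0$. By (3.7), the continuous function $\tau\mapsto\|I(u_\tau-\bar u)\|_\infty$ never takes the value $\eta$. Hence $u^+=u_T\in\mathcal V$. □

*Proof of Theorem 3.2.* Under (S) the iterates stay in $\mathcal V$, where (3.4) holds with $q=1$ and $\kappa=4/\rho$. Take $v=u+s(\bar u-u)$ in (3.1), with $0\le s\le1$. Using convexity in case (i) and (3.6) in case (ii), we get

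$$sE(u)\le2\big(J(u)-J(u^+)\big)+\Lambda s^2\Big(\frac{D^2}\varepsilon+\varepsilon\kappa E(u)^{1/q}\Big).$$

Suppose that this sweep is followed by a doubling. Put $s_0=\min(1,1/(2\Lambda\kappa))$, $s=s_0\varepsilon^{1-2q}$ and $Y=\varepsilon^{2q}E(u)$. Multiplying by $\varepsilon^{4q-1}$ gives

$$s_0Y\le2+\Lambda s_0^2(D^2+\kappa Y^{1/q})\le2+\Lambda D^2+\frac{s_0}2(1+Y).$$

Hence $Y\le M$ for a constant $M$, which we also take larger than $\sup_{\mathcal U}E$.

It follows that the error is at most $4^qM\varepsilon^{-2q}$ when the step first takes a value $\varepsilon=2^j$. Each sweep with this step that is not followed by a doubling reduces the error by more than $\varepsilon^{1-4q}$. So this step is used at most $1+4^qM\varepsilon^{2q-1}$ times. Summing over $j$ gives $k\le C\varepsilon_k^{2q-1}$, while $E(u^k)\le4^qM\varepsilon_k^{-2q}$. □

## IV - OPTIMALITY OF THE RATE

In this section the step and the weight may change at every iteration, according to any rule.

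*Theorem 4.1.* Assume (S) with $m=1$. Suppose that, on an interval $[t_1,t_2]$ with $t_1<t_2$, the control $\bar u$ stays at a positive distance from the ends of $U$. Let $\eta$ be small enough. There is $c>0$ such that, for each $k\ge1$, some $u^0\in\mathcal V$ gives

$$E(u^k)\ge ck^{-2}$$

for all choices of the steps and of the weights. If the steps are restricted to $(0,\bar\varepsilon]$, the same holds with the bound $c/k$, where $c$ depends on $\bar\varepsilon$. □

The reason is that, on the singular arc, the displacement obeys a bound independent of the step. Fix a smooth function $\zeta\ge0$, not identically zero, with compact support in $(t_1,t_2)$ and such that $\bar u\pm\zeta\in\mathcal U$.

*Lemma 4.1.* There is $C$, independent of the step and of the weight, such that

$$\int_0^T\zeta\,|u^+-u|\,dt\le C\sqrt{E(u)}\qquad\text{for all }u\in\mathcal V.\qquad\square$$

*Proof of Lemma 4.1.* By (3.5), $\bar\Phi=0$ on $[t_1,t_2]$. With the notation (3.2), we first show that

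$$\alpha:=\frac1\sigma KB(y^+,t)\ge c>0\quad\text{on }[t_1,t_2]. \tag{4.1}$$

Let $\bar B=B(\bar y,t)$ and $\bar K_0=H_{uy}(\bar y,\bar p,t)$. Apply Lemma 2.1 at $\bar u$, with the weight $\sigma_0$, to $v=\bar u+b\mathbf 1_{[t,t+\tau]}$. Here $t\in[t_1,t_2)$, $b>0$ is small and fixed, and $\tau\to0$. On $[t,t+\tau]$ we have $z_v(s)=b(s-t)\bar B(t)+O(\tau^2)$. Together with (3.6), this gives

$$\frac\rho4b^2\tau^2\le E(v)\le\frac12b^2\tau^2\big(\bar K_0\bar B+\sigma_0|\bar B|^2\big)(t)+O(\tau^3).$$

So $\bar K_0\bar B+\sigma_0|\bar B|^2\ge\rho/2$ on $[t_1,t_2]$. In particular $\bar B$ does not vanish there.

Any weight satisfies $\sigma\ge\sigma_0$. Hence $|\bar B|^2+\bar K_0\bar B/\sigma$ lies between the two positive continuous functions $|\bar B|^2$ and $|\bar B|^2+\bar K_0\bar B/\sigma_0$. Since $u,u^+\in\mathcal V$, estimate (A.2) shows that it differs from $\alpha$ by $O(\eta)$, uniformly in $\sigma$. This proves (4.1).

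Next, as the control is scalar, it cancels in the derivative of $\Phi$:

$$\dot\Phi=p\cdot(B_t+B_ya-a_yB)-l_y\cdot B .$$

Thus $\Phi$ and $\dot\Phi$ are smooth functions of $(y,p,t)$, which vanish at $(\bar y(t),\bar p(t),t)$ for $t\in[t_1,t_2]$. By (A.2) and (3.6), the norm of $\Phi$ in $W^{1,1}(t_1,t_2)$ is $O(\sqrt{E(u)})$. Therefore

$$\sup_{[t_1,t_2]}|\Phi|+\int_{t_1}^{t_2}|\dot\Phi|\,dt\le C\sqrt{E(u)} . \tag{4.2}$$

Put $\omega=\psi/\sigma$. From (3.2) and (3.3) we get $\dot\omega=\alpha\delta+r$, with

$$|\omega|\le|\Phi|+C|z|,\qquad|r|\le|\dot\Phi|+C|z|+\frac{|\dot\sigma|}{\sigma^2}\big(|\Phi|+C|z|\big).$$

Every weight satisfies $|\dot\sigma|\ge1$ and $\int|\dot\sigma|\sigma^{-4}\le\int|\dot\sigma|\sigma^{-2}\le1$. By Theorem 2.1 and $E(u^+)\ge0$, we also have $\int|\dot\sigma||z|^2\le4E(u)$. The Cauchy–Schwarz inequality and (4.2) then give

$$\int_{t_1}^{t_2}(|\omega|+|r|)\,dt\le C\sqrt{E(u)} .$$

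By (3.8), $\operatorname{sign}(\omega)\,\delta=-|\delta|$. Hence $\frac d{dt}|\omega|\le-\alpha|\delta|+|r|$ almost everywhere. Multiplying by $\zeta$ and integrating by parts, we obtain

$$c\int\zeta|\delta|\,dt\le\int\big(|\dot\zeta||\omega|+\zeta|r|\big)dt\le C\sqrt{E(u)} .\qquad\square$$

*Proof of Theorem 4.1.* Let $e_N(t)=\zeta(t)\cos Nt$ and $u^0=\bar u+e_N$. Then $\ell(e_N)=0$ and $\|Ie_N\|_\infty\le C/N$. For large $N$, (3.6) gives $E(u^0)\le CN^{-2}$ and $u^0\in\mathcal V$.

Put $\mu(u)=\langle u-\bar u,e_N\rangle$. For large $N$ we have $\mu(u^0)\ge2c_1$, with $c_1>0$ fixed. For $u\in\mathcal V$,

$$|\mu(u)|=|\langle I(u-\bar u),\dot e_N\rangle|\le CN\sqrt{E(u)} .$$

The error decreases along the iterates, so Lemma 4.1 gives $|\mu(u^k)-\mu(u^0)|\le Ck/N$. Take $N=C'k$ with $C'$ large. Then $\mu(u^k)\ge c_1$, and $E(u^k)\ge cN^{-2}$.

If the steps are at most $\bar\varepsilon$, Theorem 2.1 gives $\sum_j\|u^j-u^{j-1}\|^2\le\bar\varepsilon E(u^0)$. Hence $|\mu(u^k)-\mu(u^0)|\le C\sqrt{k\bar\varepsilon}/N$, and we take $N=C'\sqrt k$. □

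*Remark 4.1.* The hypotheses hold, for example, for $\dot y=u$, $y(0)=1$, $|u|\le1$ and $J=\int_0^2y^2dt+y(2)^2$, where $Q=2\gamma$. The controls $\bar u+e_N$ also show that $E(u)$ dominates no power of $\|u-\bar u\|$. □

## V - THE ALGORITHM WITH EXTRAPOLATION

The gain of Section III does not come from momentum, so one may try to add momentum to it. Accelerated gradient projection in the norm $\|\cdot\|_\varepsilon$ would require the projection on $\mathcal U$ in this norm. Lemma 3.1 allows us to replace it by a sweep and a linear filter. The scheme is Nesterov's [8], driven by a residual as in Monteiro and Svaiter [7].

Assume (H2) and fix a weight. Let $(\cdot,\cdot)_\varepsilon$ be the scalar product associated with $\|\cdot\|_\varepsilon$. The element $h$ such that $(h,e)_\varepsilon=\langle\xi,e\rangle$ for all $e$ is obtained by one backward and one forward integration. With $\pi(t)=\tanh(\varepsilon(T-t))$, solve

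$$\dot\theta=\varepsilon\pi(\theta-\xi),\quad\theta(T)=0;\qquad\dot W=\varepsilon(\xi-\theta-\pi W),\quad W(0)=0;\qquad h=\dot W. \tag{5.1}$$

Indeed $\pi W+\theta$ vanishes at $T$ and has derivative $-\varepsilon W$, so that $h/\varepsilon+\varepsilon I^*Ih=\xi$.

*Algorithm 2.* Given $u^0\in\mathcal U$, $\varepsilon>0$ and an integer $N\ge1$, set $v^0=u^0$ and $s_1=1$. For $k=1,\dots,N$:

1) Perform a sweep with step $\varepsilon$ from $\hat u^k=(1-s_k)u^{k-1}+s_kv^{k-1}$. Call $u^k$ the result and $\xi^k$ the associated $\xi$.

2) Compute $h^k$ from $\xi^k$ by (5.1), and set $v^k=v^{k-1}-h^k/(\Lambda s_k)$.

3) Define $s_{k+1}\in(0,1)$ by $(1-s_{k+1})s_{k+1}^{-2}=s_k^{-2}$. □

We call one run of Algorithm 2 a *stage*. Each stage starts from the output of the preceding one. The error after $k$ sweeps in total means that of the last completed stage.

*Theorem 5.1.* Assume (C$_q$).

(i) Let stage $j=0,1,\dots$ use $\varepsilon=2^j$ and $N=\lceil M\varepsilon^{q-1/2}\rceil$, where $M>0$ and $M^2\ge2\cdot4^q\Lambda(D^2+\kappa)$. For any initial control in $\mathcal U$, the error after $k$ sweeps is at most $Ck^{-4q/(2q-1)}$.

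(ii) Let $q=1$ and $0<\nu\le1$. A stage with $\varepsilon=\nu^{-1/2}$ and $N\ge2\sqrt{\Lambda(2+\kappa)}\,\nu^{-1/4}$ divides the error by at least 2. □

The exponent in (i) is $4$ for $q=1$ and $8/3$ for Fuller's problem. It exceeds $2$ for every $q$.

*Lemma 5.1.* Under (H2), for all $v\in\mathcal U$,

$$J(u^N)\le J(v)+\frac{2\Lambda}{N^2}\|v-u^0\|_\varepsilon^2 .\qquad\square$$

*Proof of Lemma 5.1.* The control $\hat u^k$ need not belong to $\mathcal U$, but it is a starting control. Lemma 3.1 gives $\|h^k\|_\varepsilon^2\le2\Lambda\Delta$. By (2.6) and the convexity of $F$ on $L^2$, for all $v'\in\mathcal U$,

$$J(u^k)\le J(v')+(h^k,\hat u^k-v')_\varepsilon-\frac1{2\Lambda}\|h^k\|_\varepsilon^2 .$$

Combine the cases $v'=u^{k-1}$ and $v'=v$ with coefficients $1-s_k$ and $s_k$. With $d_k=J(u^k)-J(v)$, we get

$$\begin{aligned}d_k-(1-s_k)d_{k-1}&\le s_k(h^k,v^{k-1}-v)_\varepsilon-\frac1{2\Lambda}\|h^k\|_\varepsilon^2\\&=\frac{\Lambda s_k^2}2\big(\|v^{k-1}-v\|_\varepsilon^2-\|v^k-v\|_\varepsilon^2\big).\end{aligned}$$

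Divide by $s_k^2$ and sum over $k$. This gives $d_N\le\frac\Lambda2s_N^2\|u^0-v\|_\varepsilon^2$. Finally $s_{k+1}^{-1}\ge s_k^{-1}+\frac12$, so $s_N\le2/N$. □

*Proof of Theorem 5.1.* (i) Let $Y=\max(1,\sup_{\mathcal U}E)$. Suppose that a stage starts from $u$ with $E(u)\le Y\varepsilon^{-2q}$, as is the case for $j=0$. By (3.4),

$$\|u-\bar u\|_\varepsilon^2\le(D^2+\kappa)Y/\varepsilon .$$

By Lemma 5.1 the stage ends with an error at most

$$2\Lambda(D^2+\kappa)YM^{-2}\varepsilon^{-2q}\le Y(2\varepsilon)^{-2q}.$$

So the assumed bound holds at every stage. Stages $0$ to $j$ use $O(2^{j(q-1/2)})$ sweeps, and the assertion follows.

(ii) By strong convexity $E(u)\ge\frac\nu2\|u-\bar u\|^2$. Hence $\|u-\bar u\|^2_\varepsilon\le(2+\kappa)\nu^{-1/2}E(u)$, and we apply Lemma 5.1. □

For a nonlinear system we apply Algorithm 2 to a convex model. Assume (S). By (A.1) there is $\lambda>0$ such that, for $u,v\in\mathcal W$,

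$$J(v)\le J(u)+J_u(v),\qquad J_u(v):=\langle\Phi,v-u\rangle+\frac\lambda2\gamma(v-u), \tag{5.2}$$

where $\Phi$ is the gradient at $u$. The function $J_u$ is the criterion of the problem with state equation $\dot w=v-u(t)$, $w(0)=0$, and with integrand and final cost

$$\frac\lambda2|w|^2-\dot\Phi(t)\cdot w,\qquad\frac\lambda2|w|^2+\Phi(T)\cdot w .$$

This problem satisfies (H2), with a weight and a constant $\Lambda$ independent of $u$.

*Theorem 5.2.* Assume (S), and let $b>1$ be close enough to $1$. Start from any control in $\mathcal V$. At stage $j$, with current control $u$, apply Algorithm 2 to $J_u$ from $u$, with $\varepsilon=b^j$ and $N=\lceil\sqrt\varepsilon\,\rceil$. Accept the output if $J_u\le0$ at that point, and otherwise keep $u$. Then the error after $k$ sweeps is at most $Ck^{-4}$. The nonlinear state and costate equations are integrated only $O(\log k)$ times. □

*Proof.* Let $u\in\mathcal V$, and let $u'$ be the control retained. By convexity $J_u\le0$ on the segment $[u,u']$. By (5.2), $J\le J(u)$ on this segment as long as it stays in $\mathcal W$. By (3.7) it cannot leave $\mathcal W$. Hence $u'\in\mathcal V$ and $E(u')\le E(u)+J_u(u')$.

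Apply Lemma 5.1 to $J_u$ with $v=u+s(\bar u-u)$, and use (3.6). This gives

$$E(u')\le\Big(1-\frac s2\Big)E(u)+Cs^2\big(E(u)+\varepsilon^{-2}\big),\qquad0\le s\le1 .$$

Fix $s\in(0,1]$ with $Cs\le1/4$, and take $b$ with $b^2(1-s/4)<1$. The error $E_j$ at the start of stage $j$ satisfies $E_{j+1}\le(1-s/4)E_j+Cb^{-2j}$, so $b^{2j}E_j$ is bounded. Stages $0$ to $j$ use $O(b^{j/2})$ sweeps and $j+1$ evaluations of the gradient of $J$. □

## VI - CONCLUSION

The equivalence between the algorithm of Sakawa and Shindo and gradient projection is a property of small steps. Under the hypotheses of Theorem 4.1, the worst-case error of the rewritten algorithm is at least of order $1/k$ with bounded steps, and exactly of order $k^{-2}$ with the best steps. This gain combines with that of momentum and gives $O(k^{-4})$ under (C$_1$) or (S).

We have not shown that the exponent 4, or the exponents obtained for $q>1$, are optimal. Our estimates count exact sweeps in continuous time. For large steps the closed-loop equation is stiff, and we have not studied its discretization.

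## REFERENCES

[1] M. S. ARONNA - J. F. BONNANS - A. V. DMITRUK - P. A. LOTITO. Quadratic order conditions for bang-singular extremals. Numer. Algebra Control Optim. 2, pp. 511-546, 2012.

[2] A. BECK - M. TEBOULLE. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2, pp. 183-202, 2009.

[3] J. F. BONNANS. On an algorithm for optimal control using Pontryagin's maximum principle. INRIA Research Report 254, 1983.

[4] B. S. GOH. Necessary conditions for singular extremals involving multiple control variables. SIAM J. Control 4, pp. 716-731, 1966.

[5] B. KERIMKULOV - D. ŠIŠKA - Ł. SZPRUCH. A modified MSA for stochastic control problems. Appl. Math. Optim. 84, pp. 3417-3436, 2021.

[6] A. I. KONNOV - V. F. KROTOV. On global methods of successive improvement of controlled processes. Autom. Remote Control 60, pp. 1427-1436, 1999.

[7] R. D. C. MONTEIRO - B. F. SVAITER. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23, pp. 1092-1125, 2013.

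[8] Yu. NESTEROV. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27, pp. 372-376, 1983.

[9] J. PREININGER - P. T. VUONG. On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions. Comput. Optim. Appl. 70, pp. 221-238, 2018.

[10] D. M. REICH - M. NDONG - C. P. KOCH. Monotonically convergent optimization in quantum control using Krotov's method. J. Chem. Phys. 136, 104103, 2012.

[11] Y. SAKAWA - Y. SHINDO. On global convergence of an algorithm for optimal control. IEEE Trans. Automat. Control 25, pp. 1149-1153, 1980.

[12] A. A. SAMARSKII - E. S. NIKOLAEV. Numerical methods for grid equations, vol. II. Birkhäuser, Basel, 1989.

[13] D. SETHI - D. ŠIŠKA. The modified MSA, a gradient flow and convergence. arXiv:2212.05784.

[14] D. M. YOUNG. Iterative solution of large linear systems. Academic Press, New York, 1971.

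## ANNEX

We assume (H1), that $\nu=0$, and that the columns of $B(\cdot,t)$ commute. The arguments below are standard in the theory of singular extremals, and rest on the transformation of Goh [4], [1].

*Lemma 1.* Let $\eta$ be small, $u,v\in\mathcal W$, $e=v-u$ and $j(s)=J(u+se)$. Then, for $0\le s\le1$,

$$|j''(s)|\le C\gamma(e),\qquad|j'''(s)|\le C\|Ie\|_\infty\gamma(e). \tag{A.1}$$

Moreover the state and the costate of $u$ satisfy

$$|y(t)-\bar y(t)|+|p(t)-\bar p(t)|\le C\big(|I(u-\bar u)(t)|+\gamma(u-\bar u)^{1/2}\big).\qquad\square \tag{A.2}$$

*Proof.* For fixed $t$, let $\varphi(\cdot,w,t)$ be the time-one flow of the vector field $B(\cdot,t)w$. It is smooth on a given bounded set of states when $|w|$ is small. By commutation,

$$\varphi_w=B(\varphi,t)=\varphi_xB(x,t).$$

Put $w=I(u-\bar u)$ and $x=\varphi(y,-w,t)$. Then $x$ stays in a fixed compact set, $y=\varphi(x,w,t)$, and

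$$\dot x=G(x,w,t):=\varphi_x^{-1}\big(a(\varphi,t)-\varphi_t\big)+B(x,t)\bar u(t),\qquad x(0)=y_0,$$

$$J(u)=\int_0^Tl(\varphi(x,w,t),t)\,dt+g\big(\varphi(x(T),w(T),T)\big). \tag{A.3}$$

The derivatives of $G$ in $(x,w)$ are bounded uniformly in $t$. Replacing $u$ by $u+se$ replaces $w$ by $w+sIe$. Differentiate the equation of $x$ with respect to $s$, and use the inequalities of Gronwall and Hölder. This gives successively

$$\|\partial_s^ix\|_\infty\le C\int_0^T|Ie|^idt,\qquad i=1,2,3 .$$

From (A.3) we then get $|j^{(i)}(s)|\le C\big(\int|Ie|^idt+|Ie(T)|^i\big)$ for $i=2,3$, which implies (A.1).

For (A.2), subtract the state equations and the costate equations:

$$\frac d{dt}(y-\bar y)=f(y,u,t)-f(\bar y,u,t)+B(\bar y,t)\dot w,$$

$$-\frac d{dt}(p-\bar p)=H_y(y,u,p,t)-H_y(\bar y,u,\bar p,t)+H_{yu}(\bar y,\bar p,t)\dot w .$$

The coefficients of $\dot w$ are Lipschitz in $t$. Integrate these terms by parts, then apply Gronwall's lemma forward to the first equation and backward to the second. □

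*Lemma 2.* Let $m=1$ and $\ell\ge0$ on $\mathcal U-\bar u$. Suppose that $Z=\{t:\bar\Phi(t)=0\}$ is a finite union of closed intervals of positive length. Suppose also that $Q(e)\ge\rho_0\gamma(e)$, with $\rho_0>0$, for all $e\in L^2$ vanishing outside $Z$. Then (3.5) holds for some $\beta,\rho>0$. □

*Proof.* The second variation of (A.3) can be written $Q(e)=\mathcal Q(Ie,Ie(T))$, where

$$\mathcal Q(w,h)=\int_0^TR(t)w(t)^2dt+\mathcal Q_1(w,h),\qquad(w,h)\in L^2\times\mathbb R .$$

Here $R$ is the second derivative in $w$ of the Hamiltonian of (A.3). It is continuous, because the term of $G$ containing $\bar u$ does not contain $w$. Each term of the quadratic form $\mathcal Q_1$ has as a factor either $h$ or the linearized state, which depends compactly on $w$. So $\mathcal Q_1$ is weakly sequentially continuous.

Testing the hypothesis on rapidly oscillating $w$ supported inside $Z$ gives $R\ge\rho_0$ on $Z$. Hence $R\ge\rho_0/2$ on a relatively open set $Z'\supset Z$.

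Suppose that (3.5) fails for all $\beta,\rho$. Then there are $e_i$ in the cone generated by $\mathcal U-\bar u$ such that

$$\gamma(e_i)=1,\qquad Q(e_i)+i\,\ell(e_i)^2\le1/i .$$

As $Q(e_i)$ is bounded, $\ell(e_i)=\int|\bar\Phi||e_i|\,dt\to0$. Put $w_i=Ie_i$. Along a subsequence, $(w_i,w_i(T))$ converges weakly to some $(w,h)$.

On every compact interval disjoint from $Z$, the variation of $w_i$ tends to zero. So $w_i\to w$ uniformly outside $Z'$, and $w$ is constant on each component of $[0,T]\setminus Z$. This constant is $0$ if the component contains $0$, and $h$ if it contains $T$.

On each interval of $Z$, approximate $w$ in $L^2$ by smooth functions with the appropriate end values. This shows that $(w,h)$ is a limit of pairs $(Ie,Ie(T))$ with $e$ vanishing outside $Z$. Therefore $\mathcal Q(w,h)\ge\rho_0(\|w\|^2+h^2)$, and

$$\begin{aligned}Q(e_i)&=\mathcal Q(w,h)+\int_0^TR\,(w_i-w)^2dt+o(1)\\&\ge\frac{\rho_0}2\big(\|w\|^2+h^2+\|w_i-w\|^2\big)+o(1)=\frac{\rho_0}2+o(1).\end{aligned}$$

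This contradicts $Q(e_i)\le1/i$. □
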